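# An Eyring–Kramers Law for the Koopman Operator of Entropic Optimal Transport Between Separated Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for domain adaptation turn an entropic optimal transport plan into a Markov chain and use its slow eigenfunctions as a shared representation. We determine when these slow modes are the classes, and how slow they are, as the regularization $\varepsilon$ tends to zero. We consider the quadratic cost and finitely many compact, separated classes in $\mathbb R^d$, rectifiably connected in the source and of equal mass in the two domains. The classes are the metastable sets if and only if a minimum mean cycle weight, computed from the class-wise Kantorovich potentials, is positive. We then identify every exponent $H_k=-\lim\varepsilon\log(1-\lambda_k)$ and the limit of the entropic potentials. For class-balanced samples this needs no relation between the sample size and $\varepsilon$. When the classes and their transport maps are smooth and the barriers are nondegenerate, we prove, for the population and for sufficiently fine balanced samples, that
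$$1-\lambda_k\sim\Lambda_k\,\varepsilon^{d/2+1}e^{-H_k/\varepsilon}$$
with explicit $\Lambda_k$. The constant contains a universal factor $\mathrm e=2.718\ldots$, which comes from an expansion of the entropic potentials that is uniform up to the boundary.

## 1 Introduction

In unsupervised domain adaptation, labels are available in a source domain and predictions are needed in a target domain with a different distribution. Optimal transport (OT) couples the two domains, and the usual approach moves the source samples along this coupling [3]. Sad Saoud, Ngolè Mboula and Gouy-Pailler [1] use the coupling differently. Their method, DoDyn, reads a symmetrized entropic plan as a random walk and represents each point by the slow eigenfunctions of its Koopman operator.

The method rests on the premise that the classes are the metastable sets of this walk. The guarantee in [1] does not establish that premise. It bounds the within-class variance of an eigenfunction by a multiple of $(1-\lambda)e^{2\Delta C/\varepsilon}$, where $\Delta C$ is the spread of costs in the class, and it estimates neither $\lambda$ nor the mass leaking between classes.

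Classical metastability theory does not supply these estimates, because the energy landscape is not given in advance. It is made of the entropic potentials. When OT preserves the classes with a margin, the limiting dual problem has many solutions, and these give different barrier heights. To find the prefactor one must also know the potentials to precision $o(\varepsilon)$ on the boundaries of the classes, where the usual Gaussian approximation fails.

**Contributions.** We obtain three results for separated compact classes.

First, for rectifiably connected source classes and balanced class masses, we give a necessary and sufficient condition for the premise of [1] (Theorem 1). Under it we compute all exponential rates, for samples and Gaussian lifts as well, and prove exact out-of-sample classification for large samples.

Second, for smooth classes with smooth transport maps and nondegenerate barriers, we find the exact prefactors (Theorem 2). A version with small class imbalance covers i.i.d. samples.

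Third, we prove two results on entropic OT itself. The potentials converge, even when the dual problem has many solutions, if one of the compact supports is a countable union of rectifiably connected sets (Proposition 1). For a smooth class, each scaling factor exceeds its Gaussian approximation by the factor $\sqrt{\mathrm e}$ on the boundary (Proposition 2).

**Notation.** We write $a\sim b$ if $a/b\to1$, and $|E|$ for Lebesgue measure. The constants $C,c_0>0$ may change from line to line. Given masses $m_1,\dots,m_N$ and a nonnegative matrix $M$, we set
$$\mathcal L_M(\xi)=\tfrac12\sum_{a\ne b}M_{ab}(\xi_a-\xi_b)^2 .$$
The eigenvalues of this form with respect to $|\xi|_m^2=\sum_a m_a\xi_a^2$ are $0=\omega_1(M)\le\dots\le\omega_N(M)$.

## 2 Related Work

**Spectral Domain Adaptation.** Transfer operators built from entropic plans were introduced in [4] to detect coherent sets. Their use for domain adaptation is due to [2] on samples, and to [1] with Gaussian lifts and an out-of-sample extension. We know of no earlier asymptotic formula for their exponentially small eigenvalue gaps.

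**Entropic Optimal Transport.** Entropic potentials converge along subsequences to Kantorovich potentials, and hence converge when the latter are unique [5]. Uniqueness also identifies the large deviation rate of the plan [6]. For finite supports, the selected dual solution was found in [7]. The plans themselves need not converge for general costs [8].

Sinkhorn contraction rates polynomial in $\varepsilon$ are known under convexity assumptions on a support [9]. A strict cyclical monotonicity condition related to ours appears in [10], for Gaussian mixtures at large separation.

The Gaussian approximation of the plan is developed in [11]. The first-order correction of the potentials was derived formally in [12] and proved in [13] as an $L^2$ limit of gradients. Such a limit does not control boundary values, which decide our prefactor. For equal marginals, the behavior of the scaling near a boundary has been used for boundary detection [14].

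**Metastability and Matrix Balancing.** For a prescribed landscape, exponential rates go back to Freidlin and Wentzell [15], and sharp eigenvalue asymptotics for reversible diffusions to [16, 17]. Our combinatorial tools are also classical: the balancing of Osborne [18] and the max-balancing of Schneider and Schneider [19]. The boundary analysis borrows the translation argument of Choquet and Deny [20] and the truncation method of Stampacchia [21].

## 3 Background

### 3.1 Optimal Transport

We use $c(x,y)=\frac12|x-y|^2$, so our $\varepsilon$ is half that of [1]. For compactly supported $\mu,\nu$ of equal mass, *Kantorovich potentials* are continuous functions on the supports such that $u(x)+v(y)\le c(x,y)$, with equality on the support of one, and hence every, optimal plan. A set is *rectifiably connected* if any two of its points are joined in it by a rectifiable curve. The following fact is of a well-known type [22]; a proof is in Appendix A.1.

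**Lemma 1.** *If $(u,v)$ and $(u',v')$ are Kantorovich potentials, then $u-u'$ is constant on every rectifiably connected subset of $\operatorname{supp}\mu$. If $\operatorname{supp}\mu$ is rectifiably connected, the potentials are unique up to $(u+t,v-t)$.*

For probability measures, the entropic plan minimizes $\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu)$ over couplings. Its density with respect to $\mu\otimes\nu$ is $e^{(u_\varepsilon(x)+v_\varepsilon(y)-c(x,y))/\varepsilon}$. We extend the *entropic potentials* to $\mathbb R^d$ by
$$u_\varepsilon(x)=-\varepsilon\log\int e^{(v_\varepsilon(y)-c(x,y))/\varepsilon}\,d\nu(y)$$
and symmetrically, and normalize $u_\varepsilon$ to vanish at a fixed point. They are Lipschitz on bounded sets, with a constant depending only on that set and on a ball containing the supports.

### 3.2 Koopman Operator

Let $(X,Y)$ follow the entropic plan, let $G,G'$ be independent standard Gaussian vectors, and let $\sigma\ge0$. Symmetrize the law of $(X+\sigma G,Y+\sigma G')$ and call its marginal $\mathsf d$. The *Koopman operator* $\mathcal K$ is the Markov operator of this symmetric law. It is compact and self-adjoint on $L^2(\mathsf d)$, with Dirichlet form
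$$\mathcal E(F)=\langle F,(I-\mathcal K)F\rangle=\tfrac12\,\mathbb E\big(F(X+\sigma G)-F(Y+\sigma G')\big)^2 .$$
We denote its top eigenvalues by $1=\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $F_k$.

For empirical measures and $\sigma>0$, this is the DoDyn operator with isotropic lifting [1]. For $\sigma=0$ and distinct sample points, it is the bipartite walk of [2].

## 4 Metastability of the Domain Dynamics

### 4.1 Classes and Barriers

**(A1)** The probability measures $\mu=\sum_{a=1}^N\mu_a$ and $\nu=\sum_{a=1}^N\nu_a$ have $N\ge2$ classes. The measures $\mu_a,\nu_a$ have the same mass $m_a>0$ and compact supports $A_a,B_a$. Each $A_a$ is rectifiably connected. The cores $U_a=A_a\cup B_a$ are at distances $\delta_{ab}>0$ from one another.

**(A2)** The data are probability measures $\mu^n=\sum_a\mu^n_a$ and $\nu^n=\sum_a\nu^n_a$. Here $\mu_a^n,\nu_a^n$ are supported in $A_a,B_a$ and converge weakly to $\mu_a,\nu_a$. Moreover $\varepsilon=\varepsilon_n\to0$ and $\sigma_n^2/\varepsilon_n\to\kappa\in[0,\infty)$.

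The population case $\mu^n=\mu$, $\nu^n=\nu$ is included. The plan $\pi_n$, its potentials $u_n,v_n$ and the operator $\mathcal K$ are built from the data, and we often omit $n$. The *leakage* is $L_{ab}=\pi_n(A_a\times B_b)$ for $a\ne b$. The *imbalance* is $\eta_a=\mu^n(A_a)-\nu^n(B_a)$. The data are *balanced* if $\eta=0$, as is assumed in [1].

Let $(u_a,v_a)$ be Kantorovich potentials of the single class $(\mu_a,\nu_a)$. Define
$$I_{ab}(x,y)=c(x,y)-u_a(x)-v_b(y),\qquad \Delta_{ab}=\min_{A_a\times B_b}I_{ab}.$$

**Definition 1 (Cycle margin).** The cycle margin is
$$\Gamma=\min\ \frac1j\big(\Delta_{a_1a_2}+\Delta_{a_2a_3}+\dots+\Delta_{a_ja_1}\big),$$
where the minimum is over $j\ge2$ and distinct classes $a_1,\dots,a_j$.

By Lemma 1, $\Gamma$ does not depend on the choice of potentials. By [19], there are offsets $t_a$, unique up to a common constant, such that the *balanced barriers* $\tilde\Delta_{ab}=\Delta_{ab}-t_a+t_b$ satisfy
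$$\min_{a\in W,\,b\notin W}\tilde\Delta_{ab}=\min_{a\in W,\,b\notin W}\tilde\Delta_{ba}\qquad\text{for all }\emptyset\ne W\subsetneq\{1,\dots,N\}.\tag{1}$$
They are computed by repeatedly contracting a cycle of minimum mean. Let $H_2\ge\dots\ge H_N$ be the edge weights of a minimum spanning tree for
$$w_{ab}=\min\Big\{\tilde\Delta_{ab},\ \tilde\Delta_{ba},\ \frac{\delta_{ab}^2}{8\kappa}\Big\},$$
where the last term is $+\infty$ if $\kappa=0$.

### 4.2 When the Slow Modes Are the Classes

Let $\mathsf d_a=\frac12(\mu^n_a+\nu^n_a)*\mathcal N(0,\sigma^2I)$, so that $\mathsf d=\sum_a\mathsf d_a$. For $F\in L^2(\mathsf d)$, let $\bar F_a$ be its mean under $\mathsf d_a$, and let
$$V(F)=\sum_a\int(F-\bar F_a)^2\,d\mathsf d_a$$
be its within-class variance. We say that *the classes are metastable* if $V(F_k)\to0$ for all $k\le N$, and $1-\lambda_N\le e^{-c_0/\varepsilon}$ for some $c_0>0$ and all large $n$.

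**Theorem 1 (Criterion and exponents).** *Assume (A1), (A2) and balanced data. The classes are metastable if and only if $\Gamma>0$. In that case the following hold.*

*(i) Up to one common shift, $u_n\to u_a+t_a$ uniformly on $A_a$ and $v_n\to v_a-t_a$ uniformly on $B_a$. Moreover $-\varepsilon\log L_{ab}\to\tilde\Delta_{ab}$.*

*(ii) For $2\le k\le N$,*
$$-\varepsilon\log(1-\lambda_k)\to H_k>0 .$$
*All later eigenvalues satisfy $1-\lambda\ge e^{-o(1)/\varepsilon}$. If $\kappa=0$, then $H_N=\Gamma$.*

*(iii) Let $\Phi=(F_1,\dots,F_N)$. There are points $\xi^a=\xi^a_n\in\mathbb R^N$ with $\langle\xi^a,\xi^b\rangle\to\mathbf 1_{a=b}/m_a$ such that, for large $n$,*
$$\sup_{z\in U_a}|\Phi(z)-\xi^a|\le e^{-c_0/\varepsilon}.$$
*If $\sigma=0$, the supremum is $\mathsf d$-essential.*

The proof is in Appendix A.3. Its main point is that the leakage is a circulation on the classes. The flows into and out of any group of classes are equal, and on the exponential scale this is condition (1). Thus an exponentially small amount of mass selects the potentials at order one.

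No rate links $n$ to $\varepsilon_n$. For $\sigma>0$ and large $n$, part (iii) shows that assigning a point to the nearest source class mean in the embedding is correct on every point of every core, sampled or not. This holds however large $\Delta C$ is. In contrast, the factor $(1-\lambda_k)e^{2\Delta C/\varepsilon}$ of [1] diverges when $2\Delta C>H_k$.

The selection mechanism does not need a class structure (Appendix A.4).

**Proposition 1 (Convergence of potentials).** *Let $\mu,\nu$ be compactly supported probability measures on $\mathbb R^d$, with $\operatorname{supp}\mu$ a countable union of rectifiably connected sets. Then the normalized entropic potentials converge uniformly on the supports as $\varepsilon\to0$.*

### 4.3 The Eyring–Kramers Law

Prefactors require regular classes and finer data.

**(A3)** Each $A_a$ is the closure of a connected open set with $C^2$ boundary, on which $\mu$ has a continuous positive density $\rho_S$. The optimal map from $\mu_a$ to $\nu_a$ is $T_a=\nabla\phi_a$, where $\phi_a$ is $C^3$ near $A_a$ and
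$$D_a(x,x'):=\phi_a(x)-\phi_a(x')-T_a(x')\cdot(x-x')\ge c_0|x-x'|^2\quad\text{on }A_a\times A_a .$$

Then $T_a$ is a $C^2$ diffeomorphism onto $B_a$, the measure $\nu$ has a continuous positive density $\rho_T$ there, and $I_{aa}(x,T_ax')=D_a(x,x')$. Assumption (A3) holds whenever all $A_a,B_a$ are smooth and uniformly convex with smooth positive densities [23, 24].

**(A4)** We have $\kappa=0$, $\mu^n(A_a)=m_a+o(\varepsilon)$ and $\eta=o(\varepsilon^{d+1})$. There are Borel maps $\chi_a:A_a\to A_a$ and $\zeta_a:B_a\to B_a$ that move points by $o(\varepsilon)$ uniformly and push $\mu_a,\nu_a$ to multiples of $\mu^n_a,\nu_a^n$.

If $\kappa=0$, this holds for the population. It also holds almost surely for $n$ i.i.d. samples from each domain when $n\varepsilon^{2d+2}/\log n\to\infty$. Indeed, Hoeffding's inequality controls the masses, and maps with displacement $O((\log n)^{3/4}n^{-1/\max(d,2)})$ exist by [25], or by the Dvoretzky–Kiefer–Wolfowitz inequality if $d=1$.

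For $a\ne b$, define from the unregularized single-class problems
$$Z_{ab}=\frac{\mathrm e}{(2\pi\varepsilon)^{d/2}}\iint_{A_a\times B_b}\sqrt{\rho_S(x)\rho_T(y)}\;e^{-I_{ab}(x,y)/\varepsilon}\,dx\,dy .\tag{2}$$
The gradients $\nabla_xI_{ab}=T_ax-y$ and $\nabla_yI_{ab}=T_b^{-1}y-x$ never vanish. Hence all minimizers of $I_{ab}$ lie on $\partial A_a\times\partial B_b$. We call the barrier *nondegenerate* if, at each minimizer, the restriction of $I_{ab}$ to this manifold has a positive definite Hessian $\mathcal H$. In that case put
$$C_{ab}=\mathrm e\,(2\pi)^{d/2-1}\sum_{(x,y)\in\operatorname{argmin}I_{ab}}\frac{\sqrt{\rho_S(x)\rho_T(y)}}{|T_ax-y|\;|T_b^{-1}y-x|\;\sqrt{\det\mathcal H(x,y)}} .\tag{3}$$
The determinant is taken in orthonormal coordinates and equals $1$ if $d=1$.

**Theorem 2 (Eyring–Kramers law).** *Assume (A1)–(A4) and $\Gamma>0$.*

*(i) There is a unique matrix $L^*_{ab}=Z_{ab}\,q_a/q_b$, with $q_a>0$, such that $\sum_{b\ne a}(L^*_{ab}-L^*_{ba})=\eta_a$ for all $a$. It satisfies*
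$$L_{ab}\sim L^*_{ab}\quad(a\neq b),\qquad 1-\lambda_k\sim\omega_k(L^*)\quad(2\le k\le N).$$
*All later eigenvalues satisfy $1-\lambda\ge c_0\varepsilon$.*

*(ii) Suppose also that the data are balanced and all barriers are nondegenerate. Then*
$$1-\lambda_k\sim\Lambda_k\,\varepsilon^{d/2+1}\,e^{-H_k/\varepsilon},\qquad 2\le k\le N,$$
*with constants $\Lambda_k>0$ determined as follows.*

*There is a unique matrix $C^*_{ab}=C_{ab}\,q^*_a/q^*_b$, with $q_a^*>0$, such that for every $W$ in (1), the sums of $C^*$ over the minimizing edges on the two sides of (1) are equal. The constants $\Lambda_k$ with $H_k=H$ are, in increasing order, the nonzero eigenvalues with respect to $|\cdot|_m^2$ of*
$$\tfrac12\sum_{(a,b):\,\tilde\Delta_{ab}=H}C^*_{ab}(\xi_a-\xi_b)^2\quad\text{on}\quad\{\xi:\ \xi_a=\xi_b\text{ whenever }\tilde\Delta_{ab}<H\}.\tag{4}$$

The proof is in Appendix A.7. Its main step is the following expansion, which explains the factor $\mathrm e$ in (2).

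### 4.4 The Entropic Plan up to the Boundary

Fix a class satisfying (A3) and drop its index. Write $\rho=\rho_S$, $J=\det\nabla^2\phi$, $h=\sqrt\varepsilon$ and $z=(x'-x)/h$. On $A\times A$ set
$$k_h(x,x')=(2\pi h^2)^{-d/2}\sqrt{\rho(x)\rho(x')J(x')}\;e^{-D(x,x')/h^2}.$$
In the variables $(x,y)=(x,Tx')$, this is the Gaussian approximation $(2\pi\varepsilon)^{-d/2}\sqrt{\rho_S(x)\rho_T(y)}\,e^{-I_{aa}/\varepsilon}$ of the plan.

**Proposition 2 (Boundary expansion).** *Let $h\to0$. Let $\alpha_h,\beta_h,r_h$ be bounded Borel functions with $|r_h(x,x')|\le o(h)(1+|z|)$ uniformly. Suppose that both marginals of*
$$e^{\alpha_h(x)+\beta_h(x')+r_h(x,x')}\,k_h(x,x')$$
*equal $\rho\,(1+o(h^2))$ uniformly on $A$. Then, after adding opposite constants, $\alpha_h$ and $\beta_h$ are uniformly bounded, $\alpha_h-\beta_h\to0$ uniformly, and*
$$\alpha_h(x_h)\to\begin{cases}0&\text{if }\operatorname{dist}(x_h,\partial A)/h\to\infty,\\[2pt] \tfrac12&\text{if }\operatorname{dist}(x_h,\partial A)/h\to0.\end{cases}$$

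The entropic plan of a single class is the case $r_h=0$ with exact marginals. The two error terms allow for sampling and leakage. Mass leaks between points within distance of order $\varepsilon\ll h$ of two boundaries, so each end contributes a factor $\sqrt{\mathrm e}$. The proof is in Appendices A.5 and A.6.

## 5 Examples

**Two Classes.** For $N=2$, Theorem 2(i) reads
$$1-\lambda_2\sim\frac{\sqrt{\eta_1^2+4Z_{12}Z_{21}}}{2m_1m_2}.$$
The geometry determines the gap until $|\eta_1|$ reaches the order of $\sqrt{Z_{12}Z_{21}}$. Beyond that point, the gap measures the imbalance.

**Two Balls.** Let $\mu=\nu$ be uniform on two balls of radius $r$ and volume $v_r$, at distance $g$ from each other. With population data and $\sigma=0$,
$$1-\lambda_2\sim\frac{2\,\mathrm e\,(2\pi)^{d/2-1}}{v_r\,g^2}\Big[\frac gr\Big(2+\frac gr\Big)\Big]^{-\frac{d-1}2}\varepsilon^{d/2+1}e^{-g^2/(2\varepsilon)} .$$

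**A Critical Cycle.** In Theorem 2(ii), suppose that $m_a=1/N$ and that the unique cycle of minimum mean visits every class. Then all exponents equal $\Gamma$, and the prefactors are
$$N\bar C\,\big(1-\cos(2\pi j/N)\big),\qquad 1\le j<N,$$
where $\bar C$ is the geometric mean of the $C_{ab}$ along the cycle. No symmetry is needed for these exponents to coincide. For a prescribed landscape, equal exponents are exceptional.

## 6 Conclusion

For separated classes under (A1), (A2) and balanced data, the sign of one number decides whether the domain dynamics is metastable on the classes. The class-wise transport problems then determine the exponents and, under the regularity assumptions of Theorem 2, the prefactors. These results concern exact eigenfunctions with isotropic lifts. They do not cover overlapping classes, mixtures fitted by EM, or the classifier-regularized training objective of [1]. We do not claim that the sample size required for (A4) is optimal.

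## A Proofs of Theoretical Results

### A.1 Limits of the Potentials

**Proof of Lemma 1.** Fix an optimal plan. By compactness, every $x\in\operatorname{supp}\mu$ has a partner $y$ with $(x,y)$ in its support, and so does every $y\in\operatorname{supp}\nu$. Hence $u=\min_y(c(\cdot,y)-v(y))$ is Lipschitz, and so is $u'$.

Both $c(\cdot,y)-u$ and $c(\cdot,y)-u'$ are minimal at $x$. Along a Lipschitz curve $x(\tau)$ in the support, the derivatives of $u$ and $u'$ therefore both equal $(x(\tau)-y)\cdot\dot x(\tau)$ for almost every $\tau$, where $y$ is a partner of $x(\tau)$. This proves the first claim. The second follows because $u$ determines $v$ through partners. ∎

We also record that
$$\min_{a\ne b}\tilde\Delta_{ab}=\Gamma .\tag{5}$$
Offsets do not change cycle means, which gives "$\le$". Conversely, let $(a,b)$ be an edge of least weight, and let $W$ be the set reachable from $b$ along edges of least weight. No such edge leaves $W$, so by (1) none enters it. Thus $a\in W$, and some cycle consists of edges of least weight.

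Put $\mathfrak m_a=\frac12(\mu^n_a+\nu^n_a)$. Let $\mathsf g$ be the largest number in $[0,1]$ such that, for all $a$ and $f$,
$$\tfrac12\int_{A_a\times B_a}(f(x)-f(y))^2\,d\pi_n\ \ge\ \mathsf g\,\min_{\xi\in\mathbb R}\int(f-\xi)^2\,d\mathfrak m_a .$$

**Lemma 2.** *Assume (A1) and (A2), and that either $\Gamma>0$ or all $L_{ab}\to0$. Every subsequence has a further subsequence along which, for some constants $s_a$,*
$$u_n\to u_a+s_a\text{ on }A_a,\qquad v_n\to v_a-s_a\text{ on }B_a,\qquad-\varepsilon\log L_{ab}\to\Delta_{ab}-s_a+s_b ,$$
*the first two limits being uniform. Moreover $\mathsf g\ge e^{-o(1)/\varepsilon}$, and the density of $\pi_n$ with respect to $\mu^n\otimes\nu^n$ is at most $e^{o(1)/\varepsilon}$.*

*Proof.* Along a subsequence, $(u_n,v_n)\to(u,v)$ uniformly on the supports and $\pi_n\to\pi$ weakly. Put $I=c-u-v$. Every open set that meets $A_a\times B_b$ has $\mu_a^n\otimes\nu_b^n$-mass bounded below for large $n$. Therefore
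$$-\varepsilon\log\pi_n(A_a\times B_b)\to\min_{A_a\times B_b}I\qquad\text{for all }a,b.\tag{6}$$
Since $\pi_n$ is a probability measure, $I\ge0$, which gives the bound on the density. The limit $\pi$ is carried by $\{I=0\}$. So $\pi$ is optimal and $(u,v)$ are Kantorovich potentials.

The plan $\pi$ is carried by the diagonal blocks. This is clear if $L\to0$. If $\Gamma>0$, then by (5) the functions $(u_a+t_a,v_a-t_a)$ satisfy the dual constraint, strictly off the diagonal blocks. They achieve equality on the sum of the class-wise optimal plans. They are therefore Kantorovich potentials, and no optimal plan charges an off-diagonal block.

It follows that $(u,v)$ restricts to Kantorovich potentials of each class. Lemma 1 and (6) give the stated limits.

To bound $\mathsf g$, fix $r>0$. Cover the support of $\pi$ in $A_a\times B_a$ by finitely many products $O_i\times O_i'$ of open balls of radius $r$, centered on that support. The $O_i$ cover $A_a$ and the $O'_i$ cover $B_a$. For large $n$, the density of $\pi_n$ is at least $e^{-Cr/\varepsilon}$ on each product.

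Suppose that $\iint_{O_i\times O_i'}(f(x)-f(y))^2d\mu^n_ad\nu^n_a\le1$ for all $i$. Then $f$ is within $C_r$ of one constant $\xi_i$, both in $L^2(O_i,\mu_a^n)$ and in $L^2(O'_i,\nu_a^n)$. If $O_i\cap O_j$ meets $A_a$, its mass is bounded below, so $|\xi_i-\xi_j|\le C_r$. Since $A_a$ is connected, we obtain $\mathsf g\ge C_r^{-1}e^{-Cr/\varepsilon}$ after enlarging $C_r$. As $r$ and the subsequence were arbitrary, $\varepsilon\log\mathsf g\to0$. ∎

### A.2 Reduction to the Classes

Let $\ell\le1$ be the supremum, over source and target data points, of the conditional probability under $\pi_n$ that the partner lies in another class. Let $p_a=d\mathsf d_a/d\mathsf d$. For $\xi\in\mathbb R^N$ put
$$\mathcal O(\xi)=\min_F\sum_a\int(F-\xi_a)^2d\mathsf d_a=\tfrac12\sum_{a,b}(\xi_a-\xi_b)^2\int p_ap_b\,d\mathsf d .$$
The minimum is attained at $F_\xi=\sum_a\xi_ap_a$.

Let $O_{ab}=\int\min(p_a,p_b)\,d\mathsf d$. The second expression gives $\mathcal O\le\mathcal L_O$, and the first gives $\mathcal O(\xi)\ge\frac12O_{ab}(\xi_a-\xi_b)^2$ for each pair. Hence
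$$N^{-2}\mathcal L_O\le\mathcal O\le\mathcal L_O,\qquad\text{and moreover}\qquad-\varepsilon\log O_{ab}\to\frac{\delta_{ab}^2}{8\kappa}\quad(a\ne b).\tag{7}$$
For the limit, split space according to whether the distance to $U_a$ is less than $\delta_{ab}/2$. This gives $O_{ab}\le\Pr(\sigma|G|\ge\delta_{ab}/2)$. For $\kappa>0$, the matching lower bound follows by integrating over a small ball around the midpoint of a closest pair of points of $U_a$ and $U_b$.

**Lemma 3.** *For all $F\in L^2(\mathsf d)$ and $\xi\in\mathbb R^N$,*
$$\mathcal E(F)\ge\frac{\mathsf g}4V(F)+\frac{\mathsf g}4\mathcal O(\bar F)+\frac{\mathcal L_L(\bar F)}{1+4\ell/\mathsf g},\tag{8}$$
$$\mathcal L_L(\bar F)\le2\mathcal E(F)+4V(F),\tag{9}$$
$$\mathcal E(F_\xi)^{1/2}\le\mathcal L_L(\xi)^{1/2}+(2\,\mathcal O(\xi))^{1/2}.\tag{10}$$

*Proof.* Let $f(x)=\mathbb EF(x+\sigma G)$ and $S=\sum_a\int\operatorname{Var}F(x+\sigma G)\,d\mathfrak m_a(x)$. Conditioning on $(X,Y)$ gives
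$$\mathcal E(F)=\tfrac12\int(f(x)-f(y))^2d\pi_n+S,\qquad V(F)=\sum_a\int(f-\bar F_a)^2d\mathfrak m_a+S .$$
Let $\mathcal E_\times$ be the part of the first term of $\mathcal E(F)$ that comes from the off-diagonal blocks. Then $\mathcal E(F)\ge\mathsf gV(F)+\mathcal E_\times$.

The off-diagonal part of $\pi_n$ has marginals at most $\ell\mu^n$ and $\ell\nu^n$. By the triangle inequality,
$$\mathcal L_L(\bar F)^{1/2}\le\mathcal E_\times^{1/2}+(2\ell V(F))^{1/2}.$$
This gives (9). By Cauchy–Schwarz it also gives $\mathcal L_L(\bar F)\le(1+4\ell/\mathsf g)(\mathcal E_\times+\mathsf gV(F)/2)$. Since $V(F)\ge\mathcal O(\bar F)$, (8) follows.

For (10), compare $F_\xi(X+\sigma G)$ and $F_\xi(Y+\sigma G')$ with the values of $\xi$ on the classes of $X$ and $Y$. The two mean square errors sum to $2\mathcal O(\xi)$, and the triangle inequality concludes. ∎

With the masses of the $\mathfrak m_a$ in place of $m_a$, we have $\|F\|^2=|\bar F|_m^2+V(F)$ and $\|F_\xi\|^2=|\xi|^2_m-\mathcal O(\xi)$. These masses tend to $m_a$, and $O_{ab}\to0$. The min–max principle and Lemma 3 therefore have three consequences.

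- **(R1)** Every eigenvalue after $\lambda_N$ satisfies $1-\lambda\ge\mathsf g/4$. To see this, restrict (8) to $\bar F=0$.
- **(R2)** For $k\le N$ and large $n$, $\ c_0\,\mathsf g\,\omega_k(L+O)\le1-\lambda_k\le C\,\omega_k(L+O)$.
- **(R3)** If $\ell=o(\mathsf g)$ and $O_{ab}=o(L_{ab})$ for all $a\ne b$, then $1-\lambda_k\sim\omega_k(L)$ for $2\le k\le N$.

For the upper bounds, test with the functions $F_\xi$. For the lower bounds, restrict (8) to those $F$ for which $\bar F$ is orthogonal to the first $k-1$ eigenvectors of the reduced form. In (R3) we also use $\omega_k(L)\le C\ell=o(\mathsf g)$.

### A.3 Proof of Theorem 1

Assume first that $\Gamma>0$.

**Part (i).** For balanced data, the marginal constraints give $\sum_{a\in W,b\notin W}L_{ab}=\sum_{a\in W,b\notin W}L_{ba}$ for every $W$. Apply $-\varepsilon\log$ along a subsequence from Lemma 2. The numbers $\Delta_{ab}-s_a+s_b$ then satisfy (1), so $s-t$ is constant. Every subsequence thus has the same limit.

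**Part (ii).** By (i) and (7), the matrix $M=L+O$ satisfies $-\varepsilon\log(M_{ab}+M_{ba})\to w_{ab}$. Let $\mathcal T$ be a minimum spanning tree for $w$. Every edge on the tree path from $a$ to $b$ has weight at most $w_{ab}$. Hence, uniformly in $\xi$,
$$\mathcal L_M(\xi)=e^{o(1)/\varepsilon}\sum_{\{a,b\}\in\mathcal T}e^{-w_{ab}/\varepsilon}(\xi_a-\xi_b)^2 .$$
The $N-1$ differences along $\mathcal T$ are linear coordinates on $\mathbb R^N$ modulo constants. By min–max, $\omega_k(M)=e^{-(H_k+o(1))/\varepsilon}$. Now use (R1), (R2), Lemma 2 and (5).

**Part (iii).** Let $F=F_k$ with $k\le N$, and let $f$ be as in Lemma 3. By (8) and (ii), $V(F)\le e^{-c_0/\varepsilon}$. By (i) and (5), $\ell\le e^{-c_0/\varepsilon}$. The density bound of Lemma 2 and Cauchy–Schwarz give, for a source data point $x\in A_a$,
$$\big|\mathbb E[f(Y)\mid X=x]-\bar F_a\big|\le e^{o(1)/\varepsilon}V(F)^{1/2}+C\ell\le e^{-c_0/\varepsilon}.$$
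The same holds for target data points.

The value $\mathcal KF(z)$ is the average of these conditional expectations under the posterior law of the data point that generated $z$. Let $\sigma>0$ and $z\in U_a$. The mass $\mathfrak m_a(B(z,\delta_{ab}/2))$ is bounded below, uniformly in $z$ and large $n$. So the posterior weight of class $b\ne a$ is at most $Ce^{-3\delta_{ab}^2/(8\sigma^2)}\le e^{-c_0/\varepsilon}$. If $\sigma=0$, this weight is zero.

Since $F=\lambda_k^{-1}\mathcal KF$, the uniform bound follows with $\xi^a=((\bar F_1)_a,\dots,(\bar F_N)_a)$. The $F_k$ are orthonormal and $V(F_k)\to0$, so the square matrix $(\sqrt{m_a}\,(\bar F_k)_a)$ is asymptotically orthogonal. This gives the inner products. In particular, the classes are metastable.

**Converse.** Suppose that the classes are metastable with constant $c_0$. Then $\bar F_1,\dots,\bar F_N$ are asymptotically orthonormal, and (9) shows that $L\to0$. Lemma 2 applies. By (8),
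$$\mathcal L_L(\bar F_k)\le5(1-\lambda_k)/\mathsf g\le e^{-(c_0-o(1))/\varepsilon}\qquad(k\le N).$$
So every $L_{ab}$ obeys a bound of the same form. Thus $\Delta_{ab}-s_a+s_b\ge c_0$ for all $a\ne b$, and averaging over a cycle gives $\Gamma\ge c_0$. ∎

### A.4 Proof of Proposition 1

Let $(u,v)$ and $(u',v')$ be two subsequential uniform limits. As in Lemma 2, both are Kantorovich potentials. Put $w=u-u'$ and $w'=v'-v$. On the support of a fixed optimal plan, $w(x)=w'(y)$. So $w$ and $w'$ have the same range and the same law. By Lemma 1 this range is countable.

Suppose that the range is not a single point. Choose $t$ outside it, strictly between its extremes. The sets $A=\{w>t\}$ and $B=\{w'>t\}$, and their complements in the supports, are nonempty, compact and relatively open. Since $\mu(A)=\nu(B)$, every coupling gives equal mass to $A\times B^c$ and $A^c\times B$. The argument for (6) yields
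$$\min_{A\times B^c}I=\min_{A^c\times B}I$$
for $I=c-u-v$, and the same identity for $I'=c-u'-v'$. But $I'-I=w(x)-w'(y)$ is positive on the first set and negative on the second, a contradiction.

So $v-v'$ is constant on $\operatorname{supp}\nu$. In the limit, the normalization at the fixed point $x_0$ reads $\min_y(c(x_0,y)-v(y))=0$, and likewise for $v'$. The constant is therefore zero. ∎

### A.5 The Half-Space Problem

**Lemma 4.** *Let $\mathcal G$ be a centered nondegenerate Gaussian density, and let $\mathbb H$ be $\mathbb R^d$ or a closed half-space. Suppose that bounded functions $\alpha,\beta$ satisfy, on $\mathbb H$,*
$$e^{-\alpha(z)}=\int_{\mathbb H}\mathcal G(z-z')e^{\beta(z')}dz',\qquad e^{-\beta(z)}=\int_{\mathbb H}\mathcal G(z-z')e^{\alpha(z')}dz'.\tag{11}$$
*Then $\alpha-\beta$ is constant. If $\mathbb H=\mathbb R^d$, then $\alpha+\beta=0$. Otherwise $\alpha+\beta=1$ on $\partial\mathbb H$.*

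*Proof.* After an affine change of variables, $\mathcal G$ is standard and the half-space is $\{z_1\ge0\}$. By (11), $\alpha$ and $\beta$ are Lipschitz.

**Translation invariance.** Let $w$ be a vector with $\mathbb H+w=\mathbb H$. Set $P=\alpha(\cdot+w)-\alpha$ and $Q=\beta-\beta(\cdot+w)$. By (11), $e^{-P(z)}$ is an average of $e^{-Q}$, and $e^{Q(z)}$ is an average of $e^P$, both with strictly positive weights. Hence $\sup P=\sup Q=:M$.

Translate the solution by points $z_j$ with $P(z_j)\to M$ and pass to a locally uniform limit. The limit is a bounded solution on $\mathbb R^d$ or on a parallel half-space, with $P(0)=M$ and $Q\le M$. This forces $Q\equiv M$ in the limit, and boundedness gives $M=0$. Applying the same argument to $-w$ shows that $P=Q=0$.

On $\mathbb R^d$ the solutions are therefore constant, and their sum is $0$ by (11).

On the half-space they depend only on $\tau=z_1$ and solve (11) in one dimension. Put
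$$\gamma=\tfrac12(\alpha-\beta),\qquad\bar\alpha=\tfrac12(\alpha+\beta),\qquad W(\tau,\tau')=e^{\bar\alpha(\tau)+\bar\alpha(\tau')}\mathcal G(\tau-\tau').$$
By the whole-space case, $\bar\alpha(R+\cdot)\to0$ and $\gamma(R+\cdot)-\gamma(R)\to0$ locally uniformly as $R\to\infty$.

**The difference is constant.** Write $[\gamma]=\gamma(\tau)-\gamma(\tau')$. The equations say that $\int_0^\infty We^{\pm[\gamma]}d\tau'=1$, so $\int_0^\infty W\sinh[\gamma]\,d\tau'=0$. Multiply by $\gamma(\tau)$ and integrate over $[0,R]$:
$$\tfrac12\int_0^R\!\!\int_0^RW\,[\gamma]\sinh[\gamma]=-\int_0^R\!\!\int_R^\infty\gamma(\tau)\,W\sinh[\gamma].$$
The right side tends to $0$ by dominated convergence. So $\gamma$ is constant.

**The boundary value.** Now $\int_0^\infty W\,d\tau'=1$. Differentiating gives $\bar\alpha'(\tau)=\int_0^\infty(\tau-\tau')W\,d\tau'$. Integrate over $[0,R]$. The square $[0,R]^2$ contributes nothing, by antisymmetry, so
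$$\bar\alpha(R)-\bar\alpha(0)=\int_0^R\!\!\int_R^\infty(\tau-\tau')W\,d\tau'd\tau\ \longrightarrow\ -\int_0^\infty u^2\,\mathcal G(u)\,du=-\tfrac12 .$$
Since $\bar\alpha(R)\to0$, we get $\bar\alpha(0)=\frac12$. ∎

### A.6 Proof of Proposition 2

**A continuity argument.** Write $e^{r_h}k_h=\bar k\,e^{\theta}$, with $\bar k$ symmetric and $\theta$ antisymmetric. Let $\rho_1,\rho_2$ be the two given marginals. For $s\in[0,1]$, consider the kernel $\mathsf k=\bar ke^{s\theta}$ and the marginals
$$\rho_1^s=\tfrac{1+s}2\rho_1+\tfrac{1-s}2\rho_2,\qquad\rho_2^s=\tfrac{1-s}2\rho_1+\tfrac{1+s}2\rho_2 .$$
For fixed $h$, the Sinkhorn map is a contraction in Hilbert's projective metric, uniformly in $s$ [26]. So there are bounded $\alpha,\beta$ for which $e^{\alpha(x)+\beta(x')}\mathsf k$ has these marginals. Modulo opposite constants, they are unique and depend continuously on $s$ in the supremum norm. At $s=1$ they are $\alpha_h,\beta_h$. At $s=0$, symmetry and uniqueness make $\alpha-\beta$ constant.

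We show below that along any sequence $h\to0$, $s=s_h$, with $\operatorname{osc}(\alpha-\beta)\le1$, all conclusions of the proposition hold for $\alpha,\beta$. In particular the oscillation tends to $0$, so for small $h$ it equals $1$ for no $s$. By continuity it is below $1$ at $s=1$, and the proposition follows.

Normalize so that $|\alpha-\beta|\le1$. Assumption (A3), the bound $|\nabla D(x,x')|\le C|x-x'|$ and the hypothesis on $r_h$ give
$$c_0e^{-C|z|^2}\le h^d\,\mathsf k(x,x')\le Ce^{-c_0|z|^2},\qquad\mathsf k(x_1,x')\le e^{C(1+|z|)}\,\mathsf k(x,x')\ \text{ if }|x_1-x|\le h.\tag{12}$$
The same bounds hold for $\bar k$. Also $|A\cap B(x,h)|\ge c_0h^d$ for $x\in A$.

**Step 1: Uniform bounds.** Let $K(x)=\int\mathsf k(x,x')e^{\alpha(x')}dx'$. The marginal equation gives $c_0\le e^{\alpha}K\le C$.

Let $M=\sup e^\alpha$ and suppose $M\ge2$. Choose $x$ with $e^{\alpha(x)}\ge M/2$, so that $K(x)\le C/M$. For $|x_1-x|\le h$, splitting the integral at $|z|=R$ and using (12) gives
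$$K(x_1)\le e^{C(1+R)}K(x)+CMe^{-c_0R^2}.$$
Take $R$ to be a large multiple of $\sqrt{\log M}$. Then $K(x_1)\le e^{C\sqrt{\log M}}/M$, so $e^{\alpha}\ge c_0Me^{-C\sqrt{\log M}}$ on $A\cap B(x,h)$. Consequently
$$C/M\ge K(x)\ge c_0Me^{-C\sqrt{\log M}},$$
which bounds $M$. Then $K\le C$, so $\alpha$ is also bounded below. The same bounds follow for $\beta$.

**Step 2: Local behavior.** Let $\mathcal G_x$ be the density of $\mathcal N(0,\nabla^2\phi(x)^{-1})$. Take any points $x_h\in A$. Along a subsequence, $x_h\to x_0$, and $(A-x_h)/h$ converges locally to a set $\mathbb H$ that is $\mathbb R^d$ or a half-space. Locally uniformly,
$$h^d\,\mathsf k(x_h+hz,x_h+hz')\to\rho(x_0)\,\mathcal G_{x_0}(z-z').$$
The rescaled functions $e^\alpha,e^\beta$, extended by zero, have weak-$*$ limits along a further subsequence. The marginal equations and (12) upgrade this to locally uniform convergence, and the limits solve (11).

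Put $\gamma=\frac12(\alpha-\beta)$ and $\bar\alpha=\frac12(\alpha+\beta)$. Lemma 4 yields two facts.

- The value $\bar\alpha(x_h)$ tends to $0$ or to $\frac12$ in the two cases of the proposition.
- For each fixed $R$, the oscillation of $\gamma$ on $A\cap B(x,Rh)$ tends to $0$, uniformly in $x$.

It remains to show that $\operatorname{osc}_A\gamma\to0$.

**Step 3: An energy estimate.** Write $[F]=F(x)-F(x')$ and
$$W=e^{\bar\alpha(x)+\bar\alpha(x')}\,\bar k,\qquad\mathcal Q(F)=h^{-2}\iint_{A\times A}W\,[F]^2 .$$
The scaled kernel equals $We^{s\theta+[\gamma]}$. Integrating $[F]$ against it and symmetrizing gives
$$\iint[F]\,W\sinh(s\theta+[\gamma])=\int F\,(\rho_1^s-\rho_2^s)=o(h^2)\|F\|_1 .$$
Take $F=(\gamma-t)_+$ and $E=\{\gamma>t\}$. Since $\sinh'\ge1$ and $[F][\gamma]\ge[F]^2$,
$$\mathcal Q(F)\le o(1)\|F\|_1+h^{-2}\Big|\iint[F]\,W\sinh(s\theta)\Big|.\tag{13}$$

By definition,
$$\theta=\tfrac14\log\frac{J(x')}{J(x)}-\frac{D(x,x')-D(x',x)}{2h^2}+\frac{r_h(x,x')-r_h(x',x)}2 .$$
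Taylor's formula gives $|\theta|\le Ch(1+|z|^3)$ and, for fixed $x$ and $z$,
$$\frac\theta h\to\Pi_x(z):=\tfrac14\nabla\log J(x)\cdot z-\tfrac1{12}\nabla^3\phi(x)[z,z,z].$$
Set $\Xi_0(x,z)=\rho(x)\mathcal G_x(z)\Pi_x(z)$. This function is odd in $z$, and
$$\int z\,\Xi_0(x,z)\,dz=0.\tag{14}$$
Indeed, let $\Sigma=\nabla^2\phi(x)^{-1}$. Then $\partial_k\log J=\sum_{i,j}\phi_{ijk}\Sigma_{ij}$, while Wick's formula gives $\int z_l\nabla^3\phi[z,z,z]\,\mathcal G_x\,dz=3\sum_{i,j,k}\phi_{ijk}\Sigma_{ij}\Sigma_{kl}$. The two terms cancel.

Fix $p=6d$ and $\delta>0$. Choose $\Xi\in C_c^\infty(\operatorname{int}A\times\mathbb R^d)$, odd in $z$ and satisfying (14), such that the function
$$x\mapsto\Big(\int\frac{(\Xi_0-\Xi)^2}{\rho\,\mathcal G_x}\,dz\Big)^{1/2}$$
has norm less than $\delta$ in $L^p(A)$. To construct $\Xi$, cut off and mollify $\Xi_0$, then remove the small resulting first moment using fixed odd bump functions of $z$.

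We split $W\sinh(s\theta)$ into three antisymmetric parts.

*The far part.* On $|z|>h^{-1/3}$ we have $|W\sinh(s\theta)|\le Ch^{-d}e^{-c_0|z|^2}$ by (12). This part contributes $o(1)\|F\|_1$ to (13).

*The main part.* This is $s\,h^{1-d}\,\Xi(\frac{x+x'}2,z)$, which is supported in $A\times A$ for small $h$. By oddness and (14), its integral in $x'$ is
$$sh\int\Xi(x+hz/2,z)\,dz=O(h^3).$$
So it contributes $O(h)\|F\|_1$.

*The remainder.* This is $h^{1-d}\mathcal R$, where
$$\mathcal R=h^{d-1}W\sinh(s\theta)\,\mathbf 1_{|z|\le h^{-1/3}}-s\,\Xi\big(\tfrac{x+x'}2,z\big).$$
Let $g_h(x)^2=\int\mathcal R^2/(h^dW)\,dz$, integrated over $x+hz\in A$. On $|z|\le h^{-1/3}$ the function $\theta$ is bounded, so $|\sinh(s\theta)|\le Ch(1+|z|^3)$. By Step 2, $h^dW\to\rho(x)\mathcal G_x(z)$ for interior $x$. Dominated convergence gives $\|g_h\|_p\le\delta$ for small $h$. Since $[F]=0$ unless $x$ or $x'$ lies in $E$, Cauchy–Schwarz bounds this contribution by $\sqrt2\,\mathcal Q(F)^{1/2}\|g_h\|_{L^2(E)}$.

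Altogether, for small $h$ and all $t$,
$$\mathcal Q(F)\le\delta\|F\|_1+2\delta\,|E|^{1/2-1/p}\,\mathcal Q(F)^{1/2}.\tag{15}$$

**Step 4: From energy to oscillation.** For any $F\in L^2(A)$, let $F^h(x)$ be its average over $A$ with weight $\psi((x'-x)/h)$. Here $\psi\geq0$ is smooth, supported in the unit ball and positive at $0$. Since $W\ge c_0h^{-d}$ for $|z|\le1$,
$$\|F-F^h\|_2\le Ch\,\mathcal Q(F)^{1/2},\qquad\|\nabla F^h\|_2\le C\,\mathcal Q(F)^{1/2}.$$
Define $p^*$ by $1/p^*=1/2-2/p$. By the Sobolev–Poincaré inequality on $A$, there is a constant $\xi$ with $\|F^h-\xi\|_{p^*}\le C\mathcal Q(F)^{1/2}$. In particular,
$$\|F-\xi\|_2^2\le C\,h^{-d-2}\iint_{|x-x'|\le h}[F]^2\le C\mathcal Q(F),\tag{16}$$
since the preceding bounds use only pairs with $|x-x'|\le h$.

Return to $F=(\gamma-t)_+$ and suppose $h^d\le|E|\le|A|/2$. Then $F$ vanishes on half of $A$, so $|\xi|\le C\mathcal Q(F)^{1/2}$. Hölder's inequality on $E$ and $h\le|E|^{1/d}$ give
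$$\|F\|_1\le C\big(|E|^{1/2+2/p}+h|E|^{1/2}\big)\mathcal Q(F)^{1/2}\le C|E|^{1/2+2/p}\mathcal Q(F)^{1/2}.$$
With (15), we obtain $\mathcal Q(F)^{1/2}\le C\delta|E|^{1/2-1/p}$, and hence $\|F\|_1\le C\delta|E|^{1+1/p}$.

The function $y(t)=\|(\gamma-t)_+\|_1$ has derivative $-|E|$ almost everywhere. On the interval of levels under consideration, it therefore satisfies
$$0<y\le C\delta,\qquad-\big(y^{1/(p+1)}\big)'\ge c_0\,\delta^{-p/(p+1)} .$$
So this interval has length at most $C\delta$. By Step 2, $|E|\ge h^d$ for $t\le\sup\gamma-o(1)$. Thus $\sup\gamma$ exceeds a median of $\gamma$ by at most $C\delta+o(1)$. The same argument applies to $(-\gamma,-\theta)$. Since $\delta$ is arbitrary, $\operatorname{osc}\gamma\to0$. ∎

### A.7 Proof of Theorem 2

**Step 1: The leakage is small.** The flow $L$ has net outflow $\eta_a$ at class $a$. Decompose it into path flows, of total size at most $\|\eta\|_1$, and at most $N^2$ cycle flows. Each cycle flow is at most the geometric mean of $L$ along its cycle. By Lemma 2, this mean is at most $e^{-(\Gamma-o(1))/\varepsilon}$. Hence $L_{ab}=o(\varepsilon^{d+1})$.

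On each class, the logarithm of the conditional probability of leaving the class is $C/\varepsilon$-Lipschitz. By (A3) and (A4), an $\varepsilon$-ball around a data point has data mass at least $c_0\varepsilon^d$ in its own domain. Therefore
$$\ell\le C\varepsilon^{-d}\sum_{a\ne b}L_{ab}=o(\varepsilon).$$

**Step 2: The potentials in each class.** Define $\alpha_a,\beta_a$ on $A_a$ by
$$e^{(u_n-u_a)(\chi_ax)/\varepsilon}=\frac{e^{\alpha_a(x)}}{(2\pi\varepsilon)^{d/4}\sqrt{\rho_S(x)}},\qquad e^{(v_n-v_a)(\zeta_ay)/\varepsilon}=\frac{e^{\beta_a(T_a^{-1}y)}}{(2\pi\varepsilon)^{d/4}\sqrt{\rho_T(y)}} .$$
Evaluate the density of $\pi_n$ at $(\chi_ax,\zeta_aT_ax')$ and multiply by $\rho_S(x)\rho_S(x')$. The result is $e^{\alpha_a(x)+\beta_a(x')+r}k_h$, where
$$r=\frac{D_a(x,x')-D_a(\chi_ax,\,T_a^{-1}\zeta_aT_ax')}{h^2}.$$
The maps move points by $o(h^2)$ and $|\nabla D_a|\le C|x-x'|$, so $|r|\le o(h)(1+|z|)$. By Step 1 and (A4), both marginals are $\rho_S(1+o(h^2))$.

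Proposition 2 therefore applies. There are constants $\hat q_a>0$ such that $\alpha_a-\log\hat q_a$ and $\beta_a+\log\hat q_a$ are uniformly bounded, and tend to $\frac12$ uniformly within distance $\varepsilon^{3/4}$ of $\partial A_a$.

In particular, the kernel above is at least $c_0h^{-d}$ for $|x-x'|\le2h$. Two points of $A_a$ within distance $h$ have a set of common neighbors of measure at least $c_0h^d$. Given $f$, the triangle inequality through these neighbors and (16) bound the variance of $f\circ\chi_a$ by $C\varepsilon^{-1}\int_{A_a\times B_a}(f(x)-f(y))^2d\pi_n$. One more triangle inequality bounds the distance of $f\circ\zeta_a\circ T_a$ to the same constant. Hence $\mathsf g\ge c_0\varepsilon$.

**Step 3: The leakage to leading order.** The function $I_{ab}$ is Lipschitz, so the maps $\chi_a,\zeta_b$ change it by $o(\varepsilon)$. Thus
$$L_{ab}\sim(2\pi\varepsilon)^{-d/2}\iint_{A_a\times B_b}e^{\alpha_a(x)+\beta_b(T_b^{-1}y)}\sqrt{\rho_S(x)\rho_T(y)}\;e^{-I_{ab}/\varepsilon}\,dx\,dy .$$
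Both partial gradients of $I_{ab}$ are bounded away from zero. Following either one downhill to the boundary shows that
$$I_{ab}(x,y)\ge\Delta_{ab}+c_0\max\{\operatorname{dist}(x,\partial A_a),\operatorname{dist}(y,\partial B_b)\}.$$
On the other hand, $\iint e^{-I_{ab}/\varepsilon}\ge c_0\varepsilon^{2d}e^{-\Delta_{ab}/\varepsilon}$. So the region where either distance exceeds $\varepsilon^{3/4}$ is negligible. By Step 2,
$$L_{ab}\sim Z_{ab}\,\hat q_a/\hat q_b .$$

**Step 4: Proof of (i).** Since $\sum_a\eta_a=0$, the function $s\mapsto\sum_{a\ne b}Z_{ab}e^{s_a-s_b}-\eta\cdot s$ is well defined, strictly convex and coercive on $\mathbb R^N$ modulo constants. Its unique critical point gives $L^*$.

Put $\varrho_a=\hat q_a/q_a$, so that $L_{ab}\sim L^*_{ab}\varrho_a/\varrho_b$. Suppose that $\max\varrho/\min\varrho$ does not tend to $1$. Along a subsequence there are then a proper nonempty set $W$ and $\delta>0$ with $\varrho_a/\varrho_b\ge1+\delta$ for all $a\in W$, $b\notin W$. For large $n$, the flow $L$ exceeds $L^*$ on every edge leaving $W$ and is smaller on every edge entering $W$. This is impossible, because both flows have the same net outflow from $W$. Hence $L_{ab}\sim L^*_{ab}$.

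The potentials are uniformly bounded, so $L_{ab}\ge e^{-C/\varepsilon}$. Since $\kappa=0$, (7) gives $O_{ab}=o(L_{ab})$. Steps 1 and 2 give $\ell=o(\mathsf g)$. Now (R3) and (R1) prove (i).

**Step 5: Proof of (ii).** Apply Laplace's method to (2) at each of the finitely many minimizers. The two normal directions contribute $\varepsilon/|T_ax-y|$ and $\varepsilon/|T_b^{-1}y-x|$. The $2d-2$ tangential directions contribute $(2\pi\varepsilon)^{d-1}/\sqrt{\det\mathcal H}$. Hence $Z_{ab}\sim C_{ab}\,\varepsilon^{d/2+1}e^{-\Delta_{ab}/\varepsilon}$. Absorbing the offsets $t_a$ into new factors $\tilde q_a$, we get
$$L^*_{ab}\sim C_{ab}\,\frac{\tilde q_a}{\tilde q_b}\;\varepsilon^{d/2+1}e^{-\tilde\Delta_{ab}/\varepsilon}.$$

The ratios $\tilde q_a/\tilde q_b$ are bounded. Otherwise, along a subsequence, they would tend to infinity on all edges leaving some set $W$. By (1), the flow out of $W$ would then exceed the flow into it, contradicting $\eta=0$.

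Balancing the flows across each cut shows that every limit point of the ratios satisfies the equations that define $C^*$. These equations have at most one solution. Indeed, given two solutions $q^*,q^{**}$ that are not proportional, let $W$ be the set where $q^*/q^{**}$ is largest. Passing from $q^{**}$ to $q^*$ increases every term leaving $W$ and decreases every term entering it, so both cannot satisfy the equation for $W$. Therefore
$$L^*_{ab}\sim C^*_{ab}\,\varepsilon^{d/2+1}e^{-\tilde\Delta_{ab}/\varepsilon}.$$

Finally, fix $H$ and consider the form $\varepsilon^{-d/2-1}e^{H/\varepsilon}\mathcal L_{L^*}$. Its coefficient on $(a,b)$ diverges if $\tilde\Delta_{ab}<H$, tends to $C^*_{ab}$ if $\tilde\Delta_{ab}=H$, and vanishes in the limit otherwise. By min–max and compactness of the unit sphere, its lowest eigenvalues converge to those of (4) and the others diverge. The number of nonzero eigenvalues of (4) is the drop in the number of connected components when the edges of weight $H$ are added to the lighter ones. This is the number of edges of weight $H$ in a minimum spanning tree, and the corresponding indices are exactly those $k$ with $H_k=H$. Together with (i), this proves (ii). ∎
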